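# Exact Robust Optimization of Sums of Piecewise Linear Functions of Cumulative Perturbations for Every Budget, with Application to Inventory Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing, over a bounded polyhedron, the worst case of a sum of convex piecewise linear functions on the budgeted uncertainty set. Ardestani-Jaafari and Delage (2016) solve this problem exactly for separable costs when the budget is an integer, and for costs of cumulative perturbations when the budget is one or the set is a box. We treat every budget. We assume that each term depends either on a single perturbation or on a weighted partial sum along one of several disjoint sequences of perturbations. With $m$ perturbations, $N$ terms of $K$ pieces, and budget $\Gamma$, an exactly optimal solution can be computed in time $(m+NK)^{O(\log(2+\min\{\Gamma,m-\Gamma\}))}$ times a polynomial in the input length. In particular, the static robust multiperiod inventory problem with time-varying data and no fixed ordering costs is solvable in quasi-polynomial time. The previous general bounds known to us are exponential or pseudo-polynomial. By contrast, evaluating the worst-case inventory cost is NP-hard when each period has its own cumulative budget.

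*Keywords*: robust optimization; piecewise linear; budgeted uncertainty; parametric dynamic programming; inventory problem.

## 1. Introduction

The budgeted uncertainty set of Bertsimas and Sim (2004),

$$\mathcal Z(\Gamma):=\{\zeta\in\mathbb R^m \mid \|\zeta\|_\infty\le 1,\ \|\zeta\|_1\le\Gamma\},\qquad 0\le\Gamma\le m,$$

is widely used because one parameter moves a model from nominal planning to full protection. For linear costs this flexibility comes at little computational expense. For convex costs, such as holding and backlog costs, finding a worst case is a convex maximization problem, and the intermediate budgets are the least understood.

We study the problem

$$\underset{x\in\mathcal X}{\text{minimize}}\ \max_{\zeta\in\mathcal Z(\Gamma)}\ \sum_{i=1}^N h_i(x,\zeta),\qquad h_i(x,\zeta):=\max_{1\le k\le K}\{c_{i,k}(x)^\top\zeta+d_{i,k}(x)\},\tag{1}$$

where $\mathcal X$ is a nonempty bounded polyhedron and the maps $c_{i,k}$ and $d_{i,k}$ are affine. The inner maximization, called the adversarial problem, is NP-hard in general. Ardestani-Jaafari and Delage (2016, Proposition 3 and Corollary 1) prove that a linear program of polynomial size is equivalent to (1) in three cases:

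- **(C1)** $\Gamma=1$.
- **(C2)** $\Gamma=m$ and $c_{i,k}(x)=\alpha_{i,k}(x)\sum_{l<i}\beta_l(x)e_l$.
- **(C3)** $\Gamma$ is an integer and $c_{i,k}(x)=\alpha_{i,k}(x)e_i$.

In (C1) the uncertainty set has only $2m$ vertices. The cumulative structure in (C2) is that of multiperiod inventory problems, and their Table 2 shows that the linear program can be inexact for it when $1<\Gamma<m$. This paper addresses that range of budgets, with the following contributions.

1. We remove the restrictions on the budget in (C2) and (C3), and allow both kinds of terms, and several disjoint cumulative sequences, in the same objective. For this class we solve (1) exactly in quasi-polynomial time (Proposition 1). The exponent is logarithmic in $\min\{\Gamma,m-\Gamma\}$ and does not depend on the magnitude of the data. The running time is polynomial under (C2) and (C3).

2. We obtain exact quasi-polynomial algorithms for the static robust multi-item, multiperiod inventory problem without fixed ordering costs, and for a distributionally robust version with given means and lower bounds on partial moments (Corollaries 1 and 2). These problems are therefore not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

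3. We show that the number of budgets matters. With one item, $T$ periods, positive maximal deviations and $q$ nested integer budgets, the worst-case cost can be computed with $T^{O(q\log T)}$ operations. With one budget per period, as in Bertsimas and Thiele (2006), computing it is NP-hard (Proposition 3).

Our result is an algorithm and not a compact linear program, and we do not obtain a polynomial bound for all budgets.

Section 2 reviews earlier work and §3 fixes notation. Section 4 presents the algorithm, §5 treats inventory problems, and §6 concludes. The appendix proves the combinatorial bound on which the running time rests.

## 2. Background and Prior Work

Gorissen and den Hertog (2013) survey the methods available for (1). The exact ones enumerate vertices or combinations of pieces, or generate cuts by mixed-integer programming, and their known worst-case bounds are exponential. For an integer budget, $\mathcal Z(\Gamma)$ has $2^\Gamma\binom m\Gamma$ vertices.

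A second line of work asks when decision rules are exact. Bertsimas et al. (2010) prove that affine rules are optimal for scalar systems under box uncertainty, and (C2) rests on their theorem. Iancu et al. (2013) extend it to lattice uncertainty sets by means of supermodularity. Intermediate budgets destroy the lattice structure. For such budgets, Rodrigues et al. (2019) derive conservative approximations by Lagrangian duality.

The closest work uses dynamic programming. Bienstock and Özbay (2008) apply it, along with mixed-integer programming, to adversarial problems that arise in setting basestock levels. Agra et al. (2016) give a dynamic program over the number and the total size of the deviations for a class of budgeted problems that includes lot sizing. It yields a pseudo-polynomial exact algorithm and a fully polynomial approximation scheme. Malheiros et al. (2024) give polynomial dynamic programs for some related unweighted due-date problems. Guillaume et al. (2020) obtain both polynomial algorithms and hardness results in a different model, where the budget limits deviations of the cumulative demands themselves. We know of no earlier subexponential exact algorithm for the inventory problem over $\mathcal Z(\Gamma)$ with arbitrary costs and deviations.

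The recursion that we use is of a standard kind, and our contribution is a bound on its size. The proof borrows two ideas: the threshold multiplier of a budget constraint (Bertsimas and Sim 2004), and the halving argument by which Gusfield (1980) bounded the number of breakpoints of a parametric shortest path. That argument does not apply directly here, because the two halves of the horizon interact through a cumulative perturbation that can take exponentially many values. We take the budget multiplier as the parameter, and show that only polynomially many optimal partial solutions are compatible with any one of its values.

## 3. Notation

All data, including $\Gamma$, are rational. The vector $e_j$ is the $j$th unit vector, and $a^+:=\max\{a,0\}$, taken componentwise for vectors. The *count* of a vector $\zeta$ with entries in $\{-1,0,1\}$ is $\|\zeta\|_1$. The *pieces* of a convex piecewise linear function on $\mathbb R$ are the affine functions that agree with it on some open interval. An *operation* is an arithmetic operation or a comparison.

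## 4. Dynamic Programming Based Exact Solution

### 4.1. Main Result

**Assumption 1.** We are given a partition of $\{1,\dots,m\}$ into groups, with $G(j)$ denoting the group of $j$. Each term $i$ comes with an index $j(i)$ and is labelled *local* or *cumulative*. For every $x\in\mathcal X$ there is a $\beta(x)\in\mathbb R^m$ such that, for all $k$:

- if $i$ is local, then $c_{i,k}(x)$ is a multiple of $e_{j(i)}$;
- if $i$ is cumulative, then $c_{i,k}(x)$ is a multiple of $\sum_{l\in G(j(i)),\,l\le j(i)}\beta_l(x)e_l$.

The coefficients in (C2) satisfy this assumption with a single group. Those in (C3) satisfy it with groups of size one.

**Proposition 1.** *Suppose that Assumption 1 holds and that $0\le\Gamma\le m$. Let $L$ be the size of the largest group and $\rho:=\min\{\Gamma,\ m-\Gamma,\ L\}$.*

1. *Given the coefficients at a rational $x\in\mathcal X$, a worst-case vertex of $\mathcal Z(\Gamma)$ can be found with $(m+NK)^{O(\log(\rho+2))}$ operations on numbers of polynomial length.*
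2. *An optimal solution and the optimal value of problem (1) can be computed in time $(m+NK)^{O(\log(\rho+2))}$ times a polynomial in the input length.*

Since $\rho\le1$ under (C2) and (C3), polynomial solvability in those cases is recovered. The running time is polynomial whenever one of $\Gamma$, $m-\Gamma$ and $L$ is bounded.

### 4.2. Value Functions of a Single Group

Consider one group, with coordinates numbered $1,\dots,T$. We are given weights $w_t>0$, arbitrary functions $g_t:\{-1,0,1\}\to\mathbb R$, and convex functions

$$f_t(s)=\max_{1\le k\le K_t}\{\alpha_{t,k}s+b_{t,k}\},\qquad \alpha_{t,1}<\dots<\alpha_{t,K_t}.$$

Let $M:=\sum_tK_t$, so that $M\ge T$, and write $s_t:=\sum_{j\le t}w_j\zeta_j$. For $0\le c\le t\le T$ and $\theta\in\mathbb R$, define

$$V_{t,c}(\theta):=\max\Big\{\sum_{j=1}^t\big[g_j(\zeta_j)+f_j(s_j)\big]+\theta s_t\ \Big|\ \zeta\in\{-1,0,1\}^t,\ \|\zeta\|_1=c\Big\}.$$

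Thus $V_{0,0}=0$. We put $V_{t,c}=-\infty$ when $c<0$ or $c>t$. Conditioning on $\zeta_t=z$ and on the piece of $f_t$ that is used gives

$$V_{t,c}(\theta)=\max_{z\in\{-1,0,1\},\ k\le K_t}\Big\{g_t(z)+b_{t,k}+(\theta+\alpha_{t,k})w_tz+V_{t-1,c-|z|}(\theta+\alpha_{t,k})\Big\}.\tag{2}$$

Each $V_{t,c}$ is convex and piecewise linear. On its face, recursion (2) allows the number of pieces to grow exponentially with $t$. The next result shows that it does not.

**Proposition 2.** *For $0\le c\le t\le T$, the function $V_{t,c}$ has at most $R(\min\{c,t-c\})$ pieces, where*

$$R(r):=\big(6M^2(T+1)^4\big)^{1+\lceil\log_2(r+1)\rceil}.$$

The proof is in the appendix.

### 4.3. Solving the Robust Problem

We use the following result of Grötschel et al. (1988, Theorem 6.4.9). Suppose that a rational polyhedron is described by inequalities whose individual encoding lengths have a known bound. Then a linear function can be optimized over it exactly in oracle-polynomial time, given an oracle that either confirms membership of a point or returns a violated valid inequality.

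**Proof of Proposition 1.** Fix $x\in\mathcal X$.

*Step 1: Collecting terms.* In each group, take a cumulative term with the largest index $j(i)$ among those that have a nonzero coefficient vector. On the coordinates of the group up to $j(i)$, this vector equals $\beta(x)$ up to a nonzero factor. Use its entries as weights $w_l$, and set all remaining weights to zero. Summing the terms with the same index and label turns the objective into

$$\sum_{j=1}^m\Big[g_j(\zeta_j)+f_j\Big(\sum_{l\in G(j),\,l\le j}w_l\zeta_l\Big)\Big],$$

where the $f_j$ are convex and have at most $m+NK$ pieces in total. By changing the signs of coordinates we may assume $w\ge0$.

If $w_j\zeta_j$ equals a known constant $\kappa$, then $j$ can be removed from its group. To do so, replace $f_l(s)$ by $f_l(s+\kappa)$ for all $l\ge j$ in the group. Then add $f_j$ to the function of the preceding coordinate of the group, or treat it as a constant if there is none.

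*Step 2: Reduction to an integer count.* The objective is convex, so its maximum is attained at a vertex. If $\Gamma$ is an integer, the vertices are the vectors in $\{-1,0,1\}^m$ of count $\Gamma$. Otherwise, one coordinate equals $\pm(\Gamma-\lfloor\Gamma\rfloor)$ and the others form such a vector of count $\lfloor\Gamma\rfloor$. In that case we enumerate the $2m$ choices of this coordinate and its sign, and remove it as in Step 1.

We are left with $m'$ coordinates and an integer count $\Gamma'$, where $\Gamma'\le\Gamma$ and $m'-\Gamma'\le m-\Gamma$. Each coordinate with $w_j=0$ is then removed from its group and made into a group of its own, with weight one, the same $g_j$, and $f_j=0$. Every group now has the form of §4.2, with $T\le L$ and $M\le m+NK$.

*Step 3: The recursion.* In each group, compute $V_{t,c}$ for the pairs with $c\le\Gamma'$ and $t-c\le m'-\Gamma'$. This set of pairs contains the predecessors required by (2), and all its members satisfy $\min\{c,t-c\}\le\rho$.

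By Proposition 2, each application of (2) forms the upper envelope of at most $3MR(\rho)$ lines. This can be done by sorting the slopes and scanning. With each line we store the scenario that generates it. The coefficients of a line come from one scenario and one choice of pieces, so they have polynomial length.

It remains to choose counts $c_G$, summing to $\Gamma'$, that maximize the sum over the groups of $V_{|G|,c_G}(0)$. Every feasible choice has $c_G\le\Gamma'$ and $|G|-c_G\le m'-\Gamma'$, so these values are available. A dynamic program over the groups and the count already used finds the best choice with polynomially many operations. This proves part 1.

*Step 4: The outer problem.* Problem (1) is the minimization of $\nu$ over the pairs $(x,\nu)$ with $x\in\mathcal X$ and

$$\nu\ge\sum_{i=1}^N\big(c_{i,k_i}(x)^\top\zeta+d_{i,k_i}(x)\big)$$

for all vertices $\zeta$ and all $(k_1,\dots,k_N)$. Each of these inequalities has polynomial encoding length. To separate a point, first test whether $x\in\mathcal X$. If it is, apply part 1 and choose a maximizing piece of each term. Part 2 now follows from the theorem quoted above. $\square$

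**Remark 1.** Recursion (2) needs $V_{t,c}$ only at sums of slopes of the later functions $f_j$. When there are polynomially many such sums, as with stationary holding and backlog costs, it is polynomial without Proposition 2. The role of Proposition 2 is to handle arbitrary slopes and weights.

## 5. Robust Multiperiod Inventory Problem

Suppose that an item is ordered in quantities $u_1,\dots,u_T$, all chosen in advance, and that its demand in period $t$ is $\bar w_t+\hat w_t\zeta_t$. Let $v_t:=v_0+\sum_{j\le t}(u_j-\bar w_j)$ be the nominal inventory and $s_t:=\sum_{j\le t}\hat w_j\zeta_j$ the cumulative deviation. With unit ordering, holding and backlog costs $c_t,h_t,p_t\ge0$, the total cost is

$$C(u,\zeta):=\sum_{t=1}^T\Big(c_tu_t+\max\{h_t(v_t-s_t),\ p_t(s_t-v_t)\}\Big).\tag{3}$$

With $P$ items, let $C$ be the sum of their costs. One budget applies to all $m=PT$ perturbations. The orders lie in a nonempty bounded polyhedron $\mathcal U$, which may couple the items. Assumption 1 holds with one group per item, so Proposition 1 gives the following.

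**Corollary 1.** *For every $\Gamma\in[0,PT]$, the problem $\min_{u\in\mathcal U}\max_{\zeta\in\mathcal Z(\Gamma)}C(u,\zeta)$ can be solved exactly in time $(2PT)^{O(\log(\rho+2))}$ times a polynomial in the input length, where $\rho=\min\{\Gamma,PT-\Gamma,T\}$.*

Fixed ordering costs do not affect the adversarial problem, so part 1 of Proposition 1 still applies when they are present. We make no claim about the outer problem in that case.

Ardestani-Jaafari and Delage (2016, Proposition 7) solve a newsvendor problem with an ambiguity set $\mathcal D$ consisting of the distributions on $\mathcal Z(\Gamma)$ that satisfy

$$\mathbb E[\zeta]=\mu,\qquad \mathbb E[(\zeta-\mu)^+]\ge r^+,\qquad \mathbb E[(\mu-\zeta)^+]\ge r^-.$$

The same ambiguity set can be handled over several periods.

**Corollary 2.** *If $\mathcal D\neq\emptyset$, then $\min_{u\in\mathcal U}\sup_{F\in\mathcal D}\mathbb E_F[C(u,\zeta)]$ can be solved exactly within the time bound of Corollary 1.*

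**Proof of Corollary 2.** Using a fixed triangulation of $\mathcal Z(\Gamma)$, replace each realization by a random vertex whose mean is that realization. This preserves the mean and does not decrease the expectation of any convex function. We may therefore restrict $F$ to the vertices, and the inner problem becomes a feasible and bounded linear program.

By duality, the whole problem is to minimize $\nu+\mu^\top\psi-(r^+)^\top\eta^+-(r^-)^\top\eta^-$ over $u\in\mathcal U$, $\nu$, $\psi$ and $\eta^\pm\ge0$, subject to

$$\nu\ge C(u,\zeta)-\psi^\top\zeta+(\eta^+)^\top(\zeta-\mu)^++(\eta^-)^\top(\mu-\zeta)^+$$

for all vertices $\zeta$. When $\eta^\pm\ge0$, the added terms are convex and local. Hence part 1 of Proposition 1 separates these constraints, and Step 4 of its proof applies. $\square$

Bertsimas and Thiele (2006) let the budget depend on the period. For a single item, a nonempty set $\mathcal T\subseteq\{1,\dots,T\}$ and integers $\Gamma_t\ge0$, consider

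$$\mathcal Z_{\mathcal T}:=\Big\{\zeta\in[-1,1]^T\ \Big|\ \sum_{j\le t}|\zeta_j|\le\Gamma_t\ \ \forall t\in\mathcal T\Big\}.$$

**Proposition 3.** *Let $T\ge2$ and $\hat w>0$, and consider computing $\max_{\zeta\in\mathcal Z_{\mathcal T}}C(u,\zeta)$ for a given $u$.*

1. *If $|\mathcal T|=q$, then $T^{O(q\log T)}$ operations suffice.*
2. *The problem is NP-hard when $\mathcal T=\{1,\dots,T\}$, even if $\Gamma_t=\lceil t/2\rceil$ and $c_t=h_t=0$ for all $t$.*

**Proof of Proposition 3.** In each orthant, after a change of signs, the constraint matrix has consecutive ones in every row. It is therefore totally unimodular, and the maximum is attained in $\{-1,0,1\}^T$. Part 1 is completed in §A.5.

For part 2 we reduce from PARTITION. Given positive integers $a_1,\dots,a_n$ with sum $2H$, this NP-complete problem asks whether some subset sums to $H$ (Garey and Johnson 1979). Put

$$T:=2n,\qquad W:=2H(n+3),\qquad \tau_i:=H(n-i)+\sum_{l>i}a_l+\frac{a_i}{2}.$$

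Then $\tau_i\ge0$ and $\tau_i+\sum_{l<i}a_l<W$. Choose the following data.

| Period $t$ | $\hat w_t$ | $p_t$ | $v_t$ |
|---|---|---|---|
| $2i-1$ | $W$ | $a_i$ | $iW-\tau_i$ |
| $2i$ | $W+a_i$ | $H$ | $0$ |

These inventories result from $v_0=0$, $\bar w_t=(n+1)W$ and the nonnegative orders $u_t=\bar w_t+v_t-v_{t-1}$. The cost is $C(\zeta)=\sum_tp_t(s_t-v_t)^+$. It is nondecreasing in $\zeta$, so we may take $\zeta\in\{0,1\}^T$.

The vector $\zeta^\circ:=(1,0,1,0,\dots)$ is feasible, and every feasible $\zeta$ satisfies $s_t(\zeta)\le s_t(\zeta^\circ)+2H$ for all $t$. If $\sum_{j\le2i}\zeta_j<i$ for some $i$, then also $s_{2i}(\zeta)\le s_{2i}(\zeta^\circ)+2H-W$. In that case

$$C(\zeta)-C(\zeta^\circ)\le2H\sum_tp_t-HW=2H^2(n+2)-HW<0.$$

A worst case therefore has $(\zeta_{2i-1},\zeta_{2i})=(1-z_i,z_i)$ for some $z\in\{0,1\}^n$, and all such vectors are feasible. For them,

$$s_{2i}=iW+\sum_{l\le i}a_lz_l,\qquad (s_{2i-1}-v_{2i-1})^+=(1-z_i)\Big(\tau_i+\sum_{l<i}a_lz_l\Big).$$

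With $C_0:=HWn(n+1)/2+\sum_ia_i\tau_i$, we obtain

$$C(\zeta)=C_0+\sum_ia_iz_i\Big[H(n-i+1)+\sum_{l>i}a_l-\tau_i\Big]-\sum_{l<i}a_la_iz_lz_i.$$

The bracket equals $H-a_i/2$. Since $z_i^2=z_i$, it follows that

$$C(\zeta)=C_0+\frac{H^2}2-\frac12\Big(\sum_ia_iz_i-H\Big)^2.$$

The worst-case cost reaches $C_0+H^2/2$ exactly when a partition exists. $\square$

## 6. Conclusion

For sums of local and cumulative convex terms, problem (1) can be solved exactly in quasi-polynomial time for every budget. The proof uses the fact that all perturbations are compared against the same budget multiplier. When there is a budget for every period, the adversarial problem is NP-hard.

Two questions remain open. The first is whether the bound in Proposition 2 can be made polynomial, in which case the same algorithm would run in polynomial time. The second is whether intermediate budgets admit an explicit exact linear reformulation of comparable size.

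## Appendix. Proof of Proposition 2

We work in the setting of §4.2. In §A.1 we attach an interval of multipliers to each optimal partial solution. In §A.2 and §A.3 we show that each real number lies in only polynomially many of these intervals. The halving argument in §A.4 then bounds the total number of intervals, and §A.5 treats nested budgets.

### A.1. Patterns and Multipliers

A *segment* is a set $I=\{p,\dots,q\}\subseteq\{1,\dots,T\}$. A *pattern* on $I$ is a pair $\pi=(\zeta,k)$ with $\zeta\in\{-1,0,1\}^I$ and $k_t\in\{1,\dots,K_t\}$ for $t\in I$. Its count is that of $\zeta$. Within $I$, write $s_t(\zeta):=\sum_{j=p}^tw_j\zeta_j$. For *boundary data* $(y,\theta)\in\mathbb R^2$, define

$$F_\pi(y,\theta):=\sum_{t\in I}\Big[g_t(\zeta_t)+\alpha_{t,k_t}\big(y+s_t(\zeta)\big)+b_{t,k_t}\Big]+\theta\big(y+s_q(\zeta)\big).$$

The *prices* of $\pi$ are $\sigma_j:=\theta+\sum_{t=j}^q\alpha_{t,k_t}$ for $p\le j\le q+1$, so that $\sigma_{q+1}=\theta$. Exchanging the order of summation gives

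$$F_\pi(y,\theta)=\sigma_py+\sum_{j\in I}\big[g_j(\zeta_j)+w_j\sigma_j\zeta_j+b_{j,k_j}\big].\tag{4}$$

**Definition 1.** A pattern $\pi$ is *selected* at $(y,\theta)$ if it maximizes $F_\pi(y,\theta)$ among the patterns on $I$ with the same count, and $(\zeta_p,\dots,\zeta_q,k_p,\dots,k_q)$ is lexicographically largest among the maximizers. A number $\lambda\in\mathbb R$ is a *multiplier* of $\pi$ if, at some $(y,\theta)$ where $\pi$ is selected,

$$\zeta_j\in\operatorname*{arg\,max}_{z\in\{-1,0,1\}}\ \{g_j(z)+w_j\sigma_jz-\lambda|z|\}\qquad\forall j\in I.\tag{5}$$

We write $\Lambda(\pi)$ for the set of multipliers of $\pi$.

In (5) the prices are held fixed. We do not assume that the budget constraint has a zero duality gap.

**Lemma 1.** *Let $\pi=(\zeta,k)$ be a pattern on $I$ that is selected at some boundary data.*

1. *The set $\Lambda(\pi)$ is a nonempty interval. It is unbounded above if $\zeta=0$, and unbounded below if $\zeta$ has no zero entry.*
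2. *For every segment $J\subseteq I$, the restriction $\pi|_J$ satisfies $\Lambda(\pi)\subseteq\Lambda(\pi|_J)$.*

**Proof of Lemma 1.** Let $\pi$ be selected at $(y,\theta)$. Put

$$\phi_j(z):=g_j(z)+w_j\sigma_jz,\qquad \gamma_j:=\max\{\phi_j(1),\phi_j(-1)\}-\phi_j(0).$$

By (4) with $k$ held fixed, $\zeta$ maximizes $\sum_j\phi_j(\zeta_j)$ among vectors of its count. Hence each nonzero entry has a best sign, and $\gamma_i\ge\gamma_j$ whenever $\zeta_i\ne0=\zeta_j$. Every $\lambda$ with

$$\max_{j:\,\zeta_j=0}\gamma_j\le\lambda\le\min_{i:\,\zeta_i\ne0}\gamma_i$$

then satisfies (5), where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. This proves nonemptiness and both statements on unboundedness.

For any two patterns, $F_\pi-F_{\tilde\pi}$ is affine in $(y,\theta)$, because the term $\theta y$ cancels. Being selected is thus a system of weak and strict affine inequalities in $(y,\theta)$. Condition (5) is a system of affine inequalities in $(\theta,\lambda)$. So $\Lambda(\pi)$ is the projection of a convex subset of $\mathbb R^3$ onto a line, which is an interval.

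For part 2, let $J=\{p',\dots,q'\}$, and let $(y,\theta)$ witness $\lambda\in\Lambda(\pi)$. Put $y':=y+s_{p'-1}(\zeta)$ and $\theta':=\sigma_{q'+1}$. Replacing $\pi|_J$ by a pattern $\tilde\pi$ on $J$ changes $F_\pi(y,\theta)$ by exactly

$$F_{\tilde\pi}(y',\theta')-F_{\pi|_J}(y',\theta').\tag{6}$$

If $\tilde\pi$ is lexicographically larger than $\pi|_J$, the replacement also makes the whole pattern lexicographically larger. Therefore $\pi|_J$ is selected at $(y',\theta')$. Its prices there are those of $\pi$, so (5) is inherited. $\square$

### A.2. An Exchange Property

**Definition 2.** A *balanced reversal* of $\zeta,\zeta'\in\{-1,0,1\}^I$ is a pair $i<j$ in $I$ such that

$$(\zeta_i-\zeta_i')(\zeta_j-\zeta_j')<0,\qquad \zeta_t=\zeta'_t\ \text{ for } i<t<j,\qquad \sum_{t=p}^i|\zeta_t|=\sum_{t=p}^i|\zeta'_t|.$$

**Lemma 2.** *If two patterns $\pi=(\zeta,k)$ and $\pi'=(\zeta',k')$ on $I$ have a common multiplier, then $\zeta$ and $\zeta'$ have at most one balanced reversal.*

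**Proof of Lemma 2.** Let $(y,\theta)$ and $(y',\theta')$ witness the common multiplier, with prices $\sigma$ and $\sigma'$. Put $E_t:=\sigma_t-\sigma'_t$. Apply (5) to $\pi$ with $z=\zeta'_j$ and to $\pi'$ with $z=\zeta_j$, and add the two inequalities. Since $w_j>0$, this gives

$$E_j(\zeta_j-\zeta_j')\ge0\qquad\forall j\in I.$$

For a balanced reversal $(i,j)$ we thus have $E_iE_j\le0$. Hence there is a $\tau$ with $i\le\tau<j$ and $E_\tau E_{\tau+1}\le0$. The two vectors have equal counts on $\{p,\dots,\tau\}$.

Suppose there are two balanced reversals $(i,j)$ and $(i',j')$ with $i<i'$. Then $j\le i'$, and the corresponding indices satisfy $p\le\tau<j\le\tau'<q$. Let $J:=\{\tau+1,\dots,\tau'\}$. The vectors $\zeta$ and $\zeta'$ have equal counts on $J$.

Exchange the entries and the prices on $J$. That is, let $(\xi_t,\vartheta_t)$ equal $(\zeta'_t,\sigma'_t)$ on $J$ and $(\zeta_t,\sigma_t)$ elsewhere, with $\vartheta_{q+1}:=\theta$. Define $(\xi',\vartheta')$ symmetrically. Then $\xi$ has the count of $\zeta$, and $\xi'$ has the count of $\zeta'$.

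We claim that each $f_t$ has two affine minorants with slopes $\vartheta_t-\vartheta_{t+1}$ and $\vartheta'_t-\vartheta'_{t+1}$, whose intercepts sum to $b_{t,k_t}+b_{t,k'_t}$. For $t\notin\{\tau,\tau'\}$, the affine functions with indices $k_t$ and $k'_t$ will do, in the appropriate order.

For $t\in\{\tau,\tau'\}$, the required slopes are $\sigma_t-\sigma'_{t+1}$ and $\sigma'_t-\sigma_{t+1}$, in some order. Since $E_tE_{t+1}\le0$, there is an $\eta\in[0,1]$ with $E_t=\eta(E_t-E_{t+1})$. Moreover, $E_t-E_{t+1}=\alpha_{t,k_t}-\alpha_{t,k'_t}$. Therefore

$$\eta\alpha_{t,k_t}+(1-\eta)\alpha_{t,k'_t}=\alpha_{t,k'_t}+E_t=\sigma_t-\sigma'_{t+1},$$

$$(1-\eta)\alpha_{t,k_t}+\eta\alpha_{t,k'_t}=\alpha_{t,k_t}-E_t=\sigma'_t-\sigma_{t+1}.$$

The same two convex combinations of the affine functions with indices $k_t$ and $k'_t$ prove the claim.

Let $U_\xi(y,\theta):=\max_{\tilde k}F_{(\xi,\tilde k)}(y,\theta)$, the value of $\xi$ under the true functions $f_t$. In $U_\xi(y,\theta)$ and $U_{\xi'}(y',\theta')$, bound each $f_t$ below by the corresponding minorant, and rearrange as in (4). Since $\vartheta_p=\sigma_p$ and $\vartheta'_p=\sigma'_p$, the sum of the two lower bounds equals the sum of (4) for $\pi$ and for $\pi'$. Hence

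$$U_\xi(y,\theta)+U_{\xi'}(y',\theta')\ \ge\ F_\pi(y,\theta)+F_{\pi'}(y',\theta').$$

Because $\pi$ and $\pi'$ are selected, each term on the left is at most the corresponding term on the right. So both are equalities. The tie-breaking rule then gives $\xi\le\zeta$ and $\xi'\le\zeta'$ in the lexicographic order.

In both comparisons the first differing position is $j$. The first comparison gives $\zeta'_j<\zeta_j$ and the second gives $\zeta_j<\zeta'_j$, a contradiction. $\square$

### A.3. Patterns with a Given Multiplier

**Lemma 3.** *If any two members of $\mathcal G\subseteq\{-1,0,1\}^\ell$ have at most one balanced reversal, then $|\mathcal G|\le(\ell+1)^4$.*

**Proof of Lemma 3.** For $0\le c\le t<\ell$ and $\delta\in\{-\tfrac12,\tfrac12\}$, let $B(t,c,\delta)$ be the set of words of length $t$ and count $c$ that extend both to a member of $\mathcal G$ whose next entry is below $\delta$ and to a member whose next entry is above $\delta$. There are $\ell(\ell+1)$ such sets. In the tree of prefixes of $\mathcal G$, a word with $d$ children lies in at least $d-1$ of them. Counting leaves gives

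$$|\mathcal G|\le1+\sum_{t,c,\delta}|B(t,c,\delta)|.\tag{7}$$

Let $\omega\ne\omega'$ belong to $B(t,c,\delta)$. Let $i$ be the last position where they differ, and assume $\omega_i>\omega'_i$. Extend $\omega$ to a member of $\mathcal G$ with next entry below $\delta$, and extend $\omega'$ to a member with next entry above $\delta$. Since $\omega$ and $\omega'$ have the same count, $(i,t+1)$ is a balanced reversal of the extensions. Every balanced reversal of $\omega$ and $\omega'$ is also one of the extensions. So the extensions have strictly more balanced reversals than $\omega$ and $\omega'$.

First consider a family in which no pair has a balanced reversal. Each set $B(t,c,\delta)$ then has at most one element, and (7) bounds the family by $1+\ell(\ell+1)\le(\ell+1)^2$.

Under the hypothesis of the lemma, no pair within $B(t,c,\delta)$ has a balanced reversal. By the case just treated, $|B(t,c,\delta)|\le(\ell+1)^2$. Now (7) gives $|\mathcal G|\le1+\ell(\ell+1)^3\le(\ell+1)^4$. $\square$

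**Lemma 4.** *On any segment, at most $S:=M(T+1)^4$ patterns have a given number $\lambda$ as a multiplier.*

**Proof of Lemma 4.** By Lemmas 2 and 3, these patterns use at most $(T+1)^4$ vectors $\zeta$. Fix one such vector. If $(\zeta,k)$ is selected at $(y,\theta)$, then $k_t$ is the largest index that attains $f_t(y+s_t(\zeta))$. This index depends only on $y$ and is nondecreasing in $y$. As $y$ varies, at most $1+\sum_t(K_t-1)\le M$ vectors $k$ occur. $\square$

### A.4. The Halving Argument

Fix one of two conventions: a position $j$ of a pattern is *marked* if $\zeta_j\ne0$, or it is marked if $\zeta_j=0$. Let $A(r)$ be the maximum, over all segments, of the number of patterns that have $\Lambda(\pi)\ne\emptyset$ and at most $r$ marked positions. We include the empty segment, which has one pattern with $\Lambda=\mathbb R$.

Consider the patterns counted by $A(0)$ on one segment. By part 1 of Lemma 1, their intervals are all unbounded in the same direction. There are finitely many, so they have a common multiplier. Lemma 4 gives $A(0)\le S$.

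We next show that, for $r\ge1$,

$$A(r)\le6MS\cdot A(\lfloor r/2\rfloor).\tag{8}$$

Fix a nonempty segment. For each pattern $\pi$ being counted, choose a multiplier $\lambda_\pi\in\Lambda(\pi)$. Also choose a position $j$ with at most $\lfloor r/2\rfloor$ marked positions on each side: a median marked position will do, or any position if none is marked. Classify the patterns by $(j,\zeta_j,k_j)$. There are at most $3M$ classes.

Within a class, a pattern is determined by its restrictions $P$ and $Q$ to the positions left and right of $j$. By part 2 of Lemma 1, at most $A(\lfloor r/2\rfloor)$ left restrictions occur, and the same holds on the right.

For a left restriction $P$, let $D_P$ be the smallest closed interval containing $\lambda_\pi$ for all patterns $\pi$ in the class with that restriction. Define $D_Q$ in the same way. Lemma 1 gives $D_P\subseteq\Lambda(P)$ and $D_Q\subseteq\Lambda(Q)$.

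If the pair $(P,Q)$ occurs, then $D_P$ and $D_Q$ intersect, so the left endpoint of one lies in the other. By Lemma 4, the left endpoint of a given $D_P$ lies in at most $S$ of the intervals $D_Q$, and conversely. The class therefore has at most $2S\cdot A(\lfloor r/2\rfloor)$ members. Summing over the classes proves (8).

The map $r\mapsto\lfloor r/2\rfloor$ reaches zero after $\lceil\log_2(r+1)\rceil$ steps. Under either convention, it follows that

$$A(r)\le S\,(6MS)^{\lceil\log_2(r+1)\rceil}\le R(r).\tag{9}$$

Finally, take a piece of $V_{t,c}$ with $t\ge1$, and a point $\theta$ in an open interval where $V_{t,c}$ agrees with it. Let $\pi$ be the pattern of count $c$ on $\{1,\dots,t\}$ selected at $(0,\theta)$. The affine function $F_\pi(0,\cdot)$ lies below $V_{t,c}$ and touches it at $\theta$, so it equals that piece. Distinct pieces thus give distinct patterns, each with $\Lambda(\pi)\ne\emptyset$ by Lemma 1. These patterns have $c$ marked positions under the first convention and $t-c$ under the second. Proposition 2 follows from (9). $\square$

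### A.5. Nested Budgets

We complete part 1 of Proposition 3, where $M\le2T$ and $q=|\mathcal T|$. Run recursion (2), setting $V_{t,c}=-\infty$ whenever $t\in\mathcal T$ and $c>\Gamma_t$. The resulting functions maximize over the feasible prefixes only.

For each piece of a finite $V_{t,c}$, take an interior point $\theta$ as in §A.4. Among the feasible patterns of count $c$ that maximize $F_\pi(0,\theta)$, take the lexicographically largest. Distinct pieces give distinct patterns.

Cut $\{1,\dots,t\}$ after each element of $\mathcal T$, which gives at most $q+1$ segments. Replacing the restriction to one of these segments by a pattern of the same count preserves feasibility. By (6) and the tie-breaking rule, each restriction is therefore selected at some boundary data. By Lemma 1 and (9), there are at most $R(T)$ possibilities per segment.

Hence $V_{t,c}$ has at most $R(T)^{q+1}=T^{O(q\log T)}$ pieces, and the recursion needs $T^{O(q\log T)}$ operations. $\square$
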